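# When Does Thompson Sampling Have a Regret Rate? Future Information in Ergodic Nonstationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-run performance in a nonstationary bandit is usually summarized by the regret per round. Min and Russo conjectured that, for Thompson Sampling in an ergodic environment, the expected regret of round $t$ converges. We disprove this conjecture and find the moment condition that restores it. Our counterexample is a two-armed Bernoulli bandit in which Thompson Sampling, run with the correct prior, alternates forever between almost perfect play and coin flipping, so that even its average regret has no limit. The environment is an ergodic Markov chain whose return times have all moments of order below two. Conversely, we prove the conjecture for every aperiodic regenerative environment with noisy outcomes and return times of finite second moment. A finite-state example shows that the noise condition cannot be dropped. All three results come from tracking the information that an observation carries about future optimal arms.

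## 1 Introduction

This paper concerns Bayesian nonstationary bandits, where the reward distributions follow a hidden stochastic process with a known law. A learner in such an environment never finishes learning, and its cumulative regret typically grows linearly. The quantity of interest is the slope.

Min and Russo [2] bounded this slope for Thompson Sampling (TS) [3] in terms of the entropy rate of the optimal arms, extending the stationary analysis of [4]. They defined the slope as a limit superior of time averages. They also conjectured that, when the hidden process is ergodic, the expected regret of a single round already converges. The conjecture asks whether TS has a steady-state performance at all, and hence whether a long experiment predicts how it will perform later. We know of no earlier proof or counterexample.

Our starting point is an observation of Song, Russo and Pacchiano [1]. Information about the current optimal arm differs from information about future optimal arms, and TS seeks only the former. In their "magic arm" example, a suboptimal arm reveals a future optimum and TS ignores it. They use this distinction to design a better algorithm.

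We use it to study the dynamics of TS itself. TS pulls a magic arm only while it believes that the arm might be optimal. Knowing more about the present can therefore cause it to know less about the future. The conjecture turns on whether this effect can propagate through infinitely many time scales. Our contributions are as follows.

1. Theorem 3.1 disproves the conjecture for two-armed Bernoulli bandits. The expected fraction of suboptimal pulls has limit inferior at most $\varepsilon$ and limit superior at least $1/2-\varepsilon$. Up to $\varepsilon$, no larger swing is possible.
2. Theorem 4.1 proves the conjecture for regenerative environments with noisy outcomes when the cycle length $\tau$ satisfies $\mathbb E\tau^2<\infty$. The exponent is sharp: the counterexample meets every other hypothesis and has $\mathbb E\tau^p<\infty$ for all $p<2$.
3. Proposition 4.2 shows that, without the noise condition, convergence can fail for a finite, irreducible and aperiodic Markov chain.

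## 2 Preliminaries and Problem Formulation

We use the model of [2]. The action set $\mathcal A$ is finite. The latent process $(\theta_t)_{t\in\mathbb Z}$ is stationary, takes values in a standard Borel space, and has a law known to the learner. Arm $a$ has potential outcome $O_{t,a}=g(a,\theta_t,W_t)$, where the $W_t$ are i.i.d. and independent of the latent process. The outcome determines a reward, whose conditional mean $\mu(\theta_t,a)$ is integrable. The optimal arm $A_t^\star\in\arg\max_a\mu(\theta_t,a)$ is a fixed function of $\theta_t$.

In round $t\ge1$ the learner chooses $A_t$ and observes $O_{t,A_t}$. Define

$$
\Delta_t=\mathbb E\big[\mu(\theta_t,A_t^\star)-\mu(\theta_t,A_t)\big],\qquad m_t=\mathbb P(A_t\ne A_t^\star),
$$

and let $\bar\Delta_T$ and $\bar m_T$ be their averages over $t\le T$. We consider two regularity conditions.

**Assumption 2.1 (Regeneration).** The latent process can be augmented, preserving stationarity, by hidden marks $\xi_t\in\{0,1\}$ with infinitely many ones, called *renewals*. Given $\xi_u=1$, the sequences $(\theta_t,\xi_t)_{t<u}$ and $(\theta_t,\xi_t)_{t\ge u}$ are independent. The time $\tau$ from one renewal to the next is aperiodic.

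**Assumption 2.2 (Noise).** Given $\theta_t=\theta$, the outcome $O_{t,a}$ has a strictly positive density $p(\cdot\mid a,\theta)$ with respect to a $\sigma$-finite measure that depends only on $a$.

Assumption 2.1 implies ergodicity. It holds for every irreducible, aperiodic, positive recurrent chain on a countable set, with the visits to one state as renewals. Assumption 2.2 holds for Gaussian noise and for Bernoulli rewards with means in $(0,1)$.

**Notation.** Intervals are intervals of integers. We write $H_t$ for the actions and outcomes before round $t$, and $\mathcal F_{t-1}=\sigma(H_t)$. The standard facts (F1)–(F5) that we use are stated in Appendix B.

### 2.1 Preliminaries about TS and the Conjecture

TS draws its action with fresh randomness so that

$$
\mathbb P(A_t=a\mid\mathcal F_{t-1})=\mathbb P(A_t^\star=a\mid\mathcal F_{t-1}). \tag{1}
$$

With two arms and $\alpha_t=\mathbb P(A_t^\star=2\mid\mathcal F_{t-1})$, this gives

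$$
m_t=2\,\mathbb E[\alpha_t(1-\alpha_t)]\le\tfrac12. \tag{2}
$$

**Conjecture** (remark in Section 2 of [2]). *In the $k$-armed Bernoulli, full-information, matching and contextual examples of [2], if $(\theta_t)$ is ergodic, then under TS $\lim_t\Delta_t$ exists and equals $\limsup_T\bar\Delta_T$.*

The claim is easy when outcomes do not depend on actions. Shifting round $t$ to round $0$ turns the TS probabilities into the bounded martingale $\mathbb P(A_0^\star=a\mid O_{1-t},\dots,O_{-1})$, which converges. Under bandit feedback, a learner that starts earlier makes different observations, so the histories are not nested.

## 3 A Counterexample Built from Future Information

We build a magic arm for which the reason to pull it is separate from what it reveals. One hidden bit decides whether the arm can be optimal. Its rewards reveal a different bit, which governs optimal arms in later rounds. We then chain infinitely many of these devices together.

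Fix a sufficiently large multiple $N$ of $4$. Put $\delta=N^{-8}$ and $\beta_0=1/2$, and for $j\ge1$ put

$$
n_j=N^j,\qquad f_j=N^{-3j},\qquad w_j=N^{16j^3},\qquad
\beta_j=\frac{N^{7j^2}}{w_j},\qquad v_j=\frac{N^{5j}}{\beta_j},\qquad \lambda_{j-1}=\frac N{w_j}.
$$

**Example 3.1 (Cascade of magic arms).** The environment has three independent stationary components.

- *Switches.* For $j\ge0$, the $(Z_t^j)_t$ are independent binary chains. In each round, $Z^j$ is redrawn from $\mathrm{Bernoulli}(\beta_j)$ with probability $\lambda_j$ and is otherwise unchanged.
- *Signs.* The $\zeta_t$ are i.i.d. uniform on $\{-1,1\}$.
- *Schedule.* Time is tiled by frames with i.i.d. levels. A frame has level $j\ge1$ with probability $f_j$, and level $0$ otherwise. A level-$0$ frame is a single *payoff* round. A level-$j$ frame has six segments of $n_j$ rounds each, of types *idle, beacon, idle, signal, signal, idle*.

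Rewards are Bernoulli with the following means.

| Type of round | Arm 1 | Arm 2 |
|---|---|---|
| payoff | $0.5-\delta Z_t^0$ | $0.5-\delta(1-Z_t^0)$ |
| idle | $0.5$ | $0.5-\delta$ |
| beacon | $0.9$ | $0.9-\delta$ |
| signal, level $j$ | $0.5$ | $0.3+0.1Z_t^{j-1}+0.25Z_t^j\zeta_t$ |

The learner observes only its own rewards. In particular, the schedule is hidden, and the beacons are what allow the learner to locate frames.

In a level-$j$ signal round, arm 2 is optimal exactly when $Z_t^j=\zeta_t=1$. After averaging over $\zeta_t$, however, its reward depends only on $Z_t^{j-1}$. If TS does not know $Z^j$, it pulls this arm at a steady rate and tracks $Z^{j-1}$. If TS knows $Z^j$, then it usually knows that $Z^j=0$, so it stops pulling and loses track of $Z^{j-1}$.

Knowledge therefore alternates from one level to the next. At any finite time, all sufficiently slow switches are still unread. The parity of the first unread level decides whether TS knows $Z^0$, and that parity keeps changing.

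**Theorem 3.1.** *For every $\varepsilon>0$ and all sufficiently large $N$, Example 3.1 has the following properties.*

*(i) The mean vector takes nine values in $[0.05,0.9]^2$, and the two means always differ by at least $\delta$.*

*(ii) The mean vector is a function of a stationary, irreducible and aperiodic Markov chain on a countable set. The return time $\tau$ to one of its states satisfies $\mathbb E\tau^p<\infty$ for every $p<2$.*

*(iii) Under TS,*

$$
\liminf_T\bar m_T\le\varepsilon,\qquad \limsup_T\bar m_T\ge\tfrac12-\varepsilon,
$$

$$
\liminf_T\bar\Delta_T\le\varepsilon\delta,\qquad \limsup_T\bar\Delta_T\ge(\tfrac12-\varepsilon)\delta.
$$

*In particular, Assumptions 2.1 and 2.2 hold, but for $\varepsilon<1/4$ neither $\Delta_t$ nor $\bar\Delta_T$ converges.*

*Proof.* The supporting lemmas are proved in Appendix C. Part (i) can be read from the table, and part (ii) is Lemma C.8.

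Call round $t\ge1$ a *$j$-probe* if it is a level-$j$ signal round and $A_t=2$. Let $q_j(t)$ be the probability of at least one $j$-probe in $[t-w_j,t)$. Lemma C.5 gives

$$
q_k(t)\le N^{-k}\qquad\text{for }k\ge2,\ t\le Nw_{k-1}, \tag{3}
$$

$$
q_j(t)\le2q_{j+2}(t-w_j)+8N^{-9j}\qquad\text{for }j\ge1,\ t-w_j>v_{j+1}. \tag{4}
$$

Fix $k\ge3$. Put $t_k=v_{k-1}$, and put $t_j=t_{j+2}+w_j$ for the positive indices $j=k-2,k-4,\dots$. Since $2N^{-j-2}+8N^{-9j}\le N^{-j}$, downward induction from (3) using (4) shows that

$$
q_j(t)\le N^{-j}\qquad\text{for }t_j<t\le Nw_{k-1}.
$$

Moreover, $t_j\le v_{k-1}+\sum_{i\le k-2}w_i\le w_{k-1}$. So throughout $(w_{k-1},Nw_{k-1}]$ we have $q_1(t)\le N^{-1}$ if $k$ is odd, and $q_2(t)\le N^{-2}$ if $k$ is even.

By Lemma C.6, for $t>w_1$,

$$
\frac12-\frac3N-q_1(t)\le m_t\le\frac3N+4q_2(t). \tag{5}
$$

Hence, on the same interval, $m_t\ge1/2-4/N$ for odd $k$ and $m_t\le4/N$ for even $k$. The interval contains all but a fraction $1/N$ of the first $T=Nw_{k-1}$ rounds. Thus $\bar m_T\ge1/2-5/N$ for odd $k$, and $\bar m_T\le5/N$ for even $k$.

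Finally, Lemma C.7 gives $\delta\bar m_T\le\bar\Delta_T\le\delta(\bar m_T+4/N)+o(1)$. Taking $N\ge9/\varepsilon$ proves (iii). ∎

## 4 Convergence under a Second Moment

In Example 3.1, an observation can stay relevant to optimal arms far in the future. In a regenerative environment, the natural lifetime of such information is the wait until the next renewal. This wait has finite mean exactly when $\mathbb E\tau^2<\infty$.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, if $\mathbb E\tau^2<\infty$, then $\Delta_t$ converges under TS. Consequently $\bar\Delta_T$ converges to the same limit.*

The theorem needs no gap or identifiability condition. It covers all finite irreducible aperiodic chains with noisy outcomes. It also covers the Gaussian autoregressive bandit of [2], for which the splitting construction gives renewals with exponential tails [6].

*Proof.* The supporting lemmas are proved in Appendix D. Run two copies of TS on the same potential outcomes. The first starts in round $1$. The second, whose quantities carry a prime, starts in round $1-L$ for some $L\ge0$.

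In every round $t\ge1$, draw $(A_t,A_t')$ with fresh randomness from a maximal coupling of the two action distributions. Each copy on its own is an ordinary run of TS. By stationarity, the second copy has expected regret $\Delta_{t+L}$ in round $t$.

Let $a_s$ be the probability that the copies disagree in some round $t\ge s$. We show that $a_s\to0$ uniformly in $L$. Fix $\eta>0$, and let $\mathcal G_u=\sigma(H_u,H_u',(\xi_t)_{t\le u})$. Lemmas D.3–D.5 provide an integer $\ell$ and a number $\rho\in(0,1)$, both independent of $L$, and events $G_u\in\mathcal G_u$, such that for all $s,u\ge1$:

- (a) the probability of agreeing throughout $[s,s+\ell)$ and disagreeing later is at most $\eta$;
- (b) with probability at least $1-2\eta$, some $G_u$ with $u\in[s,s+\ell)$ occurs;
- (c) on $G_u$, the conditional probability given $\mathcal G_u$ of agreeing in every round $t\ge u$ is at least $\rho$.

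By (a) and (b), with probability at least $a_s-3\eta$ there is a disagreement in $[s,s+\ell)$ and some $G_u$ occurs in $[s+\ell,s+2\ell)$. Applying (c) at the first such $u$ gives

$$
a_s-a_{s+2\ell}\ge\rho(a_s-3\eta).
$$

Therefore $a_{1+2\ell k}\le3\eta+(1-\rho)^k$ for all $k$, which proves the uniform convergence. Now

$$
|\Delta_t-\Delta_{t+L}|\le2\,\mathbb E\Big[\max_a|\mu(\theta_t,a)|\;\mathbf 1\{A_t\ne A_t'\}\Big].
$$

The maximum is integrable and its law does not depend on $t$. So the right side tends to zero uniformly in $L$, and $(\Delta_t)$ is a Cauchy sequence. ∎

### 4.1 An Illustrative Example: Why Does Noise Matter?

Without noise, a single observation can remain informative forever, even if the environment mixes geometrically fast.

**Example 4.1 (One-time magic arm).** Take independent i.i.d. sequences of fair bits $Y_t$, uniform signs $\zeta_t$, bits $C_t\sim\mathrm{Bernoulli}(1/4)$, and modes $M_t$ uniform on the three options below. Let $U_1,U_2$ be further independent fair bits, and define $U$ by $U_{t+2}=U_t\oplus C_t$. Each of the two arms displays $(M_t,M_{t+1},C_t)$ along with its reward.

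- *Payoff.* Arm $1+Y_t$ pays $1$ and the other arm pays $0$.
- *Signal.* Rewards are Bernoulli with means $0.5$ and $0.4+0.2U_t\zeta_t$. Arm 2 also displays $(Y_{t+2},Y_{t+4})$.
- *Peek.* Arm 1 pays $1$. Arm 2 pays $0$ and also displays $U_t$.

**Proposition 4.2.** *Example 4.1 is driven by a stationary, finite, irreducible and aperiodic Markov chain. Under TS, $\Delta_{t+1}-\Delta_t=1/20736$ for every even $t\ge6$.*

The proof is in Appendix E. TS can peek only in round $1$, when it does not yet know the mode, and what it learns then affects all later odd rounds.

## 5 Conclusion

Ergodicity of the environment does not give Thompson Sampling a limiting regret, even with a correct prior and noisy rewards. Among regenerative environments with noisy outcomes, a finite second moment of the cycle length guarantees convergence, and no lower moment does.

The counterexample is built for ease of proof: its gap $\delta$ is small and its time scales are very long. Theorem 4.1 gives no rate of convergence and does not cover environments without renewals. It is also open whether policies that value future information explicitly, such as FIDS [1], converge under weaker conditions.

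## A More Related Work

**Nonstationary and misspecified TS.** Liu, Kuang and Van Roy [5] show that TS can perform poorly when it explores to learn quantities that change quickly. Our signs $\zeta_t$ exploit the same weakness. Their results, like those of [1, 2], concern the size of the regret, whereas ours concern the existence of its limit. Dai, Chen and Qian [7] study the long-run dynamics of TS under a misspecified model. Our priors are correctly specified.

**Filter stability.** For a passive observer, Kaijser [8] showed that the filter of a finite ergodic chain can remember its initial condition forever. The variables $U_t$ in Example 4.1 use his idea of a hidden state moved by observed permutations. Van Handel [9] proved forgetting under nondegenerate noise, and Assumption 2.2 is that condition. Forgetting alone does not imply our result, because the filter of TS chooses its own observations. Example 3.1 satisfies both the ergodicity and the nondegeneracy hypotheses of that theory.

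**Processes with long memory.** Lemma D.2 compares two independent samples, as in disagreement percolation [10]. Coupling through long runs of agreement is classical for chains with infinite connections [11], and Bramson and Kalikow [12] used a hierarchy of scales to obtain nonuniqueness for such chains. There the transition rule is chosen freely, while ours must arise from (1). Countable chains formed from independent two-state components go back to Blackwell [13].

## B Probabilistic Preliminaries

**(F1) Complete convergence [14].** If the $Y_i$ are i.i.d. with finite variance and $x>\mathbb EY_1$, then $\sum_n\mathbb P(Y_1+\dots+Y_n>xn)<\infty$.

**(F2) Maximal ergodic inequality.** For a stationary sequence of events $E_i$, we have $\mathbb P(\sup_n n^{-1}\sum_{i<n}\mathbf 1_{E_i}>x)\le\mathbb P(E_0)/x$.

**(F3) Renewal theory [15].** In a stationary renewal process with gap $\tau$, a given round is a renewal with probability $1/\mathbb E\tau$. The wait $\sigma\ge0$ from a given round to the first renewal satisfies $\mathbb P(\sigma=s)=\mathbb P(\tau>s)/\mathbb E\tau$, so $\mathbb E\sigma\le\mathbb E\tau^2/2$. If $\tau$ is aperiodic, then $u_s=\mathbb P(\xi_s=1\mid\xi_0=1)$ is positive for all large $s$. If also $\mathbb E\tau^2<\infty$, then $\sum_s|u_s-1/\mathbb E\tau|<\infty$.

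**(F4) Posterior martingales.** Let $M_t$ be the conditional probability of an event $E$ along a filtration. Doob's inequality gives $\mathbb P(\inf_tM_t<1/2)\le2\mathbb P(E^c)$. Optional stopping gives $\mathbb P(E,\ \inf_tM_t<x)\le x$.

**(F5) Concentration.** Let the $X_s\in\{0,1\}$ be adapted, with conditional means $\mu_s$, and let $I$ be a predictably selected subset of a finite interval. Then $\mathbb E\exp\sum_{s\in I}(\mu_s/2-X_s)\le1$. If $|I|\le n$, each of the two events $\pm\sum_{s\in I}(X_s-\mu_s)\ge xn$ has probability at most $e^{-2x^2n}$.

## C Supporting Lemmas for Theorem 3.1

Put $\eta_j=\beta_j/w_j$. Comparing exponents shows that, for $j\ge1$,

$$
\beta_j\le N^{-9j},\qquad 6n_j\le v_j\le w_j/N^2,\qquad w_j\le v_{j+1},\qquad w_j\beta_j\cdot v_{j+1}\lambda_j=N^{-9j-1}.
$$

Also $v_1\lambda_0=\delta^2/\lambda_0=\beta_1/\delta=1/N$. Since $N^j/(j^3\log N)\to\infty$ uniformly in $j\ge1$, we may assume that

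$$
20v_je^{-n_j/200}\le\eta_j\qquad\text{for all }j\ge1. \tag{6}
$$

The length of a frame has mean at most $3/2$ and second moment at most $2$. A level-$j$ frame starts in a given round with probability at most $f_j$, and so covers a given round with probability at most $6N^{-2j}$. In particular, a given round is a payoff round with probability at least $1-7N^{-2}$.

Let $\mathcal S$ denote the whole schedule, and put

$$
\pi_t^j=\mathbb P(Z_t^j=1\mid\mathcal F_{t-1},\mathcal S),\qquad \tilde\alpha_t=\mathbb P(A_t^\star=2\mid\mathcal F_{t-1},\mathcal S).
$$

TS does not know $\mathcal S$. It pulls arm 2 with probability $\alpha_t=\mathbb E[\tilde\alpha_t\mid\mathcal F_{t-1}]$.

**Lemma C.1 (Posterior given the schedule).** *In payoff rounds $\tilde\alpha_t=\pi_t^0$, and in level-$j$ signal rounds $\tilde\alpha_t=\pi_t^j/2$. For $j\ge1$, if there is no $(j+1)$-probe in $[t-w_{j+1},t)$, then $\pi_s^j\ge\beta_j/2$ for every positive $s\in[t-v_j,t)$.*

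*Proof.* The first claim follows from the table and the independence of $\zeta_t$ from the past.

For the second, condition on $\mathcal S$ and integrate out the signs. The action probabilities depend only on the history, so they cancel in Bayes' rule. The likelihood of each reward involves at most one switch: $Z^0$ in a payoff round, $Z^{j-1}$ in a $j$-probe, and none otherwise. The switches are therefore independent under the posterior. For $j\ge1$,

$$
\pi_{s+1}^j=(1-\lambda_j)\pi_s^j+\lambda_j\beta_j
$$

unless round $s$ is a $(j+1)$-probe.

If $t-w_{j+1}\le1$, then $\pi_s^j=\pi_1^j=\beta_j$. Otherwise the recursion has run for at least $w_{j+1}/2$ steps, so $\pi_s^j\ge\beta_j(1-e^{-N/2})$. ∎

A *$j$-window* is an interval of $n_j$ positive rounds. It is *high* if its average observed reward exceeds $0.7$, and *low* otherwise. It is *misread* in either of two cases:

- it is low and consists entirely of beacon rounds;
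- it is high and meets no beacon of level at least $j$.

For $a\ge1$, let $D_a^j$ be the event that the $j$-windows starting at $a$, $a+n_j$ and $a+2n_j$ are low, high and low, respectively.

**Lemma C.2 (Locating frames).** *A given $j$-window is misread with probability at most $e^{-n_j/50}$. Suppose that none of the three windows defining $D_a^j$ is misread. If a level-$j$ frame starts at $a$, then $D_a^j$ occurs. If $D_a^j$ occurs, then a level-$j$ frame starts at some $a'$ with $|a'-a|<n_j$.*

*Proof.* Condition on $\mathcal S$. Given the past and the action, the expected reward lies in $[0.8,0.9]$ in beacon rounds and is at most $0.5$ in all other rounds.

Suppose a window meets no beacon of level at least $j$. The frames it contains contribute at most $n_j/6$ beacon rounds, and the two frames at its ends contribute at most $2n_j/N$. So at most a quarter of its rounds are beacon rounds, and its conditional means average at most $0.6$. In both cases of misreading, the probability bound now follows from (F5) with $x=0.1$.

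The first implication is immediate from the layout of a frame. For the second, the middle window is high, so it meets a beacon of level at least $j$. A beacon of higher level has length at least $Nn_j$, so it would contain one of the two outer windows. That window would then be high, a contradiction. Hence the beacon has level $j$, which gives $|a'-a|<n_j$. ∎

The next lemma says that TS makes $j$-probes only to the extent that it believes $Z^j=1$.

**Lemma C.3.** *For $j\ge1$, $t>6n_j$ and $G\in\mathcal F_{t-1}$,*

$$
\mathbb P(G,\ t\text{ is a }j\text{-probe})\le\mathbb P(G,\ Z_t^j=1)+\eta_j.
$$

*Proof.* Let $F\in\mathcal F_{t-1}$ be the union of the events $D_a^j$ over $a\in(t-5n_j,t-3n_j]$. Let $E$ be the event that one of the windows involved is misread. By (6), $\mathbb P(E)\le5n_je^{-n_j/50}\le\eta_j/2$.

Outside $E$, Lemma C.2 gives two implications. First, if $t$ is a level-$j$ signal round, then $F$ occurs. Second, if $F$ occurs, then $t$ lies in a level-$j$ frame, where $A_t^\star=2$ forces $Z_t^j=1$. Using (1),

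$$
\begin{aligned}
\mathbb P(G,\ t\text{ is a }j\text{-probe})&\le\mathbb P(G,F,A_t=2)+\mathbb P(E)\\
&=\mathbb P(G,F,A_t^\star=2)+\mathbb P(E)\\
&\le\mathbb P(G,Z_t^j=1)+2\mathbb P(E).\qquad∎
\end{aligned}
$$

In the other direction, when $(i+1)$-probes are absent, TS makes enough $i$-probes to determine $Z^{i-1}$.

**Lemma C.4.** *For $i\ge1$ and $t>v_i$, there is an $\mathcal F_{t-1}$-measurable $\hat Z\in\{0,1,?\}$ such that*

$$
\mathbb P(\hat Z=\,?)\le2q_{i+1}(t)+\beta_i
$$

*and, for $z\in\{0,1\}$,*

$$
\mathbb P(Z_t^{i-1}=z,\ \hat Z=1-z)\le v_i\lambda_{i-1}\mathbb P(Z_t^{i-1}=z)+\eta_i.
$$

*Proof.* Write $n=n_i$ and $v=v_i$. Call a round $s\in[t-v,t)$ *marked* if $s>4n$ and $D_{s-4n}^i$ occurs. This event belongs to $\mathcal F_{s-1}$.

If arm 2 is pulled in fewer than $n$ marked rounds, set $\hat Z=\,?$. Otherwise, average the rewards of the first $n$ such pulls. Set $\hat Z=1$ if the average exceeds $0.35$, and $\hat Z=0$ if it does not.

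Let $E$ be the event that a window used to define the marks is misread, so that $\mathbb P(E)\le2ve^{-n/50}$. Outside $E$, Lemma C.2 shows that every marked round is a level-$i$ signal round. It also shows that every level-$i$ frame contained in $[t-v,t)$ has a marked round.

*Wrong answers.* Suppose that $Z_t^{i-1}=z$ but this switch is not constant on $[t-v,t]$. Then it was redrawn to $z$ in that interval, which has probability at most $v\lambda_{i-1}\mathbb P(Z_t^{i-1}=z)$.

Now condition on the schedule and all switches. If the switch equals $z$ throughout and $E$ fails, every selected reward has conditional mean $0.3+0.1z$. A wrong answer then requires the centered sum of the selected rewards to deviate by at least $0.05n$. By (F5), such a deviation has probability at most $2e^{-n/200}$. Adding $\mathbb P(E)$ and using (6) proves the second claim.

*There are many frames.* We bound three failure probabilities.

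- By (F3) and Markov's inequality, the wait from $t-v$ to the first frame start exceeds $v/4$ with probability at most $4/v$.
- By Chebyshev's inequality, the next $v/4$ frames have total length above $v/2$ with probability at most $32/v$.
- By Chebyshev's inequality, fewer than $vf_i/8$ of those frames have level $i$ with probability at most $16/(vf_i)$.

These sum to at most $52\beta_iN^{-2i}\le\beta_i/2$. Outside these events and $E$, there are at least $vf_i/8$ marked rounds.

*There are many pulls.* Let $B$ be the event that $E$ fails and there is no $(i+1)$-probe in $[t-w_{i+1},t)$. By Lemma C.1, $\tilde\alpha_s\ge\beta_i/4$ whenever $B$ occurs and $s$ is marked. So in every marked round,

$$
\alpha_s\ge\frac{\beta_i}4\,\mathbb P(B\mid\mathcal F_{s-1}).
$$

By (F4), the right side is at least $\beta_i/8$ for all $s$, except with probability $2q_{i+1}(t)+2\mathbb P(E)$.

Outside all these exceptional events, the sum of $\alpha_s$ over marked rounds is at least $vf_i\beta_i/64=n^2/64$. By (F5), the probability that this sum is so large while $\hat Z=\,?$ is at most $e^{n-n^2/128}\le e^{-n}$. Altogether,

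$$
\mathbb P(\hat Z=\,?)\le2q_{i+1}(t)+3\mathbb P(E)+\beta_i/2+e^{-n}\le2q_{i+1}(t)+\beta_i.\qquad∎
$$

**Lemma C.5.** *Inequalities (3) and (4) hold.*

*Proof.* For (3), a level-$k$ frame meets $[1,6n_k]$ with probability at most $12N^{-2k}$. Applying Lemma C.3 to the later rounds gives

$$
q_k(t)\le12N^{-2k}+2t\beta_k.
$$

For $k\ge2$ and $t\le Nw_{k-1}$ we have $t\beta_k\le N^{-41k^2+48k-15}\le N^{-2k}$. This proves (3).

For (4), put $t'=t-w_j$. Take $\hat Z$ from Lemma C.4 with $i=j+1$ at time $t'$, and let $G=\{\hat Z=0\}$. If $G$ fails, then either $\hat Z=\,?$, or $Z_{t'}^j=1$, or $\hat Z=1$ and $Z_{t'}^j=0$. Thus

$$
\mathbb P(G^c)\le2q_{j+2}(t')+\beta_{j+1}+\beta_j+v_{j+1}\lambda_j+\eta_{j+1}\le2q_{j+2}(t')+4N^{-9j}.
$$

For $s\in[t',t)$, the event $Z_s^j=1$ requires either $Z_{t'}^j=1$ or a later redraw to $1$. Hence

$$
\mathbb P(G,Z_s^j=1)\le v_{j+1}\lambda_j\beta_j+\eta_{j+1}+w_j\lambda_j\beta_j\le2v_{j+1}\lambda_j\beta_j+\eta_j.
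$$

Summing Lemma C.3 over these $w_j$ rounds gives

$$
q_j(t)\le\mathbb P(G^c)+2N^{-9j-1}+2\beta_j,
$$

which proves (4). ∎

**Lemma C.6.** *Inequality (5) holds for $t>w_1$.*

*Proof.* *Upper bound.* By (2), $m_t\le2\,\mathbb E\min(\alpha_t,1-\alpha_t)$. This is at most twice the error probability of any $\mathcal F_{t-1}$-measurable guess of $A_t^\star$. Take $\hat Z$ from Lemma C.4 with $i=1$, and guess $1+\hat Z$, or arm 1 if $\hat Z=\,?$. The guess is wrong with probability at most

$$
7N^{-2}+2q_2(t)+\beta_1+v_1\lambda_0+2\eta_1\le2q_2(t)+\frac3{2N}.
$$

*Lower bound.* Put $x_s=2\pi_s^0-1$ and $\tilde x_s=2\mathbb P(Z_s^0=1\mid\mathcal F_s,\mathcal S)-1$. Then

$$
x_{s+1}=(1-\lambda_0)\tilde x_s,\qquad \mathbb E[\tilde x_s\mid\mathcal F_{s-1},\mathcal S,A_s]=x_s.
$$

In a payoff round, the two likelihoods differ by $\delta$ and are both at least $1/4$, so Bayes' rule gives $|\tilde x_s-x_s|\le2\delta$. In any other round that is not a $1$-probe, $\tilde x_s=x_s$.

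For $s\ge t-w_1$, let

$$
y_s=\mathbb E\big[x_s^2\,\mathbf 1\{\text{no }1\text{-probe in }[t-w_1,s)\}\big].
$$

Whether $s$ is a $1$-probe is determined by $\mathcal S$ and $A_s$. Hence $y_{s+1}\le(1-\lambda_0)(y_s+4\delta^2)$, and so $y_t\le e^{-N}+4/N$.

Applying Jensen's inequality to (2) and keeping only payoff rounds,

$$
m_t\ge2\,\mathbb E[\tilde\alpha_t(1-\tilde\alpha_t)]\ge\tfrac12\big(1-7N^{-2}-\mathbb Ex_t^2\big).
$$

Since $\mathbb Ex_t^2\le y_t+q_1(t)$, the lower bound follows. ∎

**Lemma C.7.** *As $t\to\infty$, $\ \delta m_t\le\Delta_t\le\delta(m_t+4/N)+o(1)$.*

*Proof.* The gap is exactly $\delta$ outside signal rounds and lies in $[\delta,1]$ within them. A mistake in a level-$j$ signal round requires a $j$-probe or $Z_t^j=1$. By Lemma C.3, the probability of a mistake in a signal round at time $t$ is at most

$$
\sum_{j\ge1}(2\beta_j+\eta_j)+\sum_{j:\,6n_j\ge t}6N^{-2j}\le4\beta_1+o(1).
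$$

Finally, $\beta_1=\delta/N$. ∎

**Lemma C.8.** *Part (ii) of Theorem 3.1 holds.*

*Proof.* Let the state consist of the level of the current frame, the position within it, the sign, and all switches. Since $\sum_j\beta_j<\infty$, only finitely many switches are on, so the state space is countable. Any finitely supported configuration of switches can follow any other in one step. The chain of frames is irreducible and has a self-loop at level $0$. So the joint chain is irreducible and aperiodic.

Let $o$ be the state with level $0$, sign $+1$ and all switches off. Let $\nu>0$ be its stationary probability, and let $P$ be the transition matrix. Write $u_s$ for the renewal sequence of frame starts and $u_\infty$ for its limit. By independence of the components, for $s\ge1$,

$$
|P^s(o,o)-\nu|\le|u_{s-1}-u_\infty|+\sum_{j\ge0}\beta_j(1-\lambda_j)^s.
$$

The first term is summable by (F3). For any $\gamma\in(0,1)$, the sum of the second term over $s<t$ is at most

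$$
\sum_j\beta_j\min(t,1/\lambda_j)\le t^\gamma\sum_j\beta_j\lambda_j^{\gamma-1}=O(t^\gamma).
$$

The last series converges because its $j$th term is $N^{-16\gamma j^3+O(j^2)}$.

The number of visits to $o$ in $[0,t)$ therefore has mean $\nu t$ and variance $O(t^{1+\gamma})$. By Chebyshev's inequality, it is zero with probability $O(t^{\gamma-1})$. By (F3), that probability is at least $\nu t\,\mathbb P(\tau>2t)$. Hence $\mathbb P(\tau>2t)=O(t^{\gamma-2})$ for every $\gamma\in(0,1)$, which gives all moments below two. ∎

## D Supporting Lemmas for Theorem 4.1

For a finite history $h=(a_s,o_s)_s$, let $P_h$ be the law of $(\theta,\xi)$ reweighted by $\prod_sp(o_s\mid a_s,\theta_s)$ and normalized. By Assumption 2.2, it is well defined outside a set of histories that is null under every policy.

For each of the two coupled learners, this is the posterior given its own history. In particular,

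$$
\mathbb E\,P_{H_t}(B)=\mathbb E\,P_{H_t'}(B)=\mathbb P(B) \tag{7}
$$

for every event $B$ concerning $(\theta,\xi)$.

The weights factor over rounds. So under $P_h$, given renewals at specified times, the pieces of the path cut out by those times remain independent. The law of each piece depends on $h$ only through the rounds in that piece.

Let $d_t$ be the total variation distance between the two learners' action distributions. Given both histories and the entire environment, the learners disagree in round $t$ with probability $d_t$.

Choose an integer $b$ such that $\mathbb E[\tau\mathbf 1\{\tau>b\}]\le1/64$ and $\mathbb P(\xi_s=1\mid\xi_0=1)>0$ for all $s\ge b$. Starting from $u$, cut $[u,u+\ell)$ into $n(\ell)=\lfloor\ell/(4b)\rfloor$ blocks of length $4b$, and discard the remainder.

A block is *bracketed* if its first quarter and its last quarter each contain a renewal. Let $B_{u,\ell}$ be the event that more than $n(\ell)/4$ of the blocks are not bracketed.

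**Lemma D.1.** *$\Gamma:=\sum_{\ell\ge0}\mathbb P(B_{0,\ell})$ is finite.*

*Proof.* A block that is not bracketed contains $b$ rounds of a cycle longer than $b$. Put $k=4b\,n(\ell)$. Let $\sigma$ be the wait for the first renewal, and let $\tau_1,\tau_2,\dots$ be the subsequent cycle lengths. Then $B_{0,\ell}$ implies

$$
\sigma+\sum_{i\le k}\tau_i\mathbf 1\{\tau_i>b\}>k/16.
$$

One of the two terms must exceed $k/32$. For the first term, these probabilities are summable in $k$ because $\mathbb E\sigma<\infty$ by (F3). For the second, they are summable by (F1). Each $k$ arises from at most $4b$ values of $\ell$. ∎

This is the only lemma that uses the second moment directly.

We next measure how strongly the outcomes in a block can argue against a renewal at its midpoint. Consider the block $[u,u+4b)$. Choose $x$ in its first quarter, $y$ in its last quarter, and a sequence of actions on $[x,y)$. Let $h$ consist of those actions and their potential outcomes. Define $\Phi_u$ as the minimum, over these finitely many choices, of

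$$
P_h(\xi_{u+2b}=1\mid\xi_x=\xi_y=1).
$$

The process $(\Phi_u)$ is stationary and does not depend on either learner. It is almost surely positive, by the choice of $b$ and Assumption 2.2.

For $c\in(0,1)$, let $C_u(c)$ be the event that, for every $n\ge1$, at most $n/4$ of the values $\Phi_u,\Phi_{u+4b},\dots,\Phi_{u+4b(n-1)}$ are below $c$. By (F2),

$$
1-\mathbb P(C_u(c))\le4\,\mathbb P(\Phi_0<c)\longrightarrow0\qquad\text{as }c\to0. \tag{8}
$$

**Lemma D.2.** *If $C_u(c)$ occurs and the learners agree throughout $[u,t)$, where $t=u+\ell$, then*

$$
d_t\le P_{H_t}(B_{u,\ell})+P_{H_t'}(B_{u,\ell})+(1-c^2)^{n(\ell)/4}.
$$

*Proof.* Fix the two histories, which coincide on $[u,t)$. Draw one latent path from each posterior, independently.

Given that the first common renewal of the two paths in $[u,t]$ occurs at $s$, both paths have the same law from $s$ onward. Their optimal arms in round $t$ then have the same law as well. So $d_t$ is at most the probability that there is no common renewal in $[u,t]$.

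For both paths, reveal the first and last renewal in each block, if any. This determines which blocks are bracketed. Suppose neither path lies in $B_{u,\ell}$. Then at least $n(\ell)/4$ blocks are bracketed for both paths and have $\Phi\ge c$.

In these blocks, the pieces between the first and last renewals are conditionally independent, across blocks and across paths. Each piece is conditioned only on having renewals at its two ends. By the definition of $\Phi$, each has a renewal at the midpoint of its block with probability at least $c$. So each such block independently produces a common renewal with probability at least $c^2$. ∎

**Lemma D.3.** *As $\ell\to\infty$, the probability that the learners agree throughout $[u,u+\ell)$ and disagree later tends to zero, uniformly in $u\ge1$ and $L$.*

*Proof.* Split according to whether $C_u(c)$ occurs, and sum over the round $u+k$ of the first disagreement. By Lemma D.2, (7) and (8), the probability is at most

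$$
4\,\mathbb P(\Phi_0<c)+\sum_{k\ge\ell}\Big(2\,\mathbb P(B_{0,k})+(1-c^2)^{n(k)/4}\Big).
$$

First choose $c$ small, and then choose $\ell$ large using Lemma D.1. ∎

It remains to show that long agreements do occur. For $\kappa\in(0,1)$, let $G_u$ be the event that $\xi_u=1$ and that both $h=H_u$ and $h=H_u'$ satisfy

$$
P_h(\xi_u=1)\ge\kappa,\qquad\sum_{k\ge0}P_h(B_{u,k})\le1/\kappa. \tag{9}
$$

**Lemma D.4.** *The probability that no $G_u$ occurs for $u\in[s,s+\ell)$ is at most $\mathbb P(\sigma\ge\ell)+2\ell\kappa(1+\Gamma)$.*

*Proof.* For either learner, the probability that $\xi_u=1$ while its posterior probability of that event is below $\kappa$ is at most $\kappa$. By (7) and Markov's inequality, the second condition in (9) fails with probability at most $\kappa\Gamma$. Take a union bound over both learners and all $u$, and add the probability that the interval has no renewal. ∎

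**Lemma D.5.** *For each $\kappa$ there is $\rho>0$, independent of $u$ and $L$, such that on $G_u$,*

$$
\mathbb P(A_t=A_t'\text{ for all }t\ge u\mid\mathcal G_u)\ge\rho.
$$

*Proof.* Fix histories $h,h'$ satisfying (9). On $G_u$, given $\mathcal G_u$, the environment from round $u$ onward has law $\mathbb P(\cdot\mid\xi_u=1)$.

Let $g_t$ be a common continuation of the histories on $[u,t)$. Let $p_t$ and $p_t'$ be the TS distributions after the concatenated histories $hg_t$ and $h'g_t$, and let $d_t$ be their distance. Put

$$
M_t=P_{hg_t}(\xi_u=1),\qquad M_t'=P_{h'g_t}(\xi_u=1).
$$

Given $\xi_u=1$, the two posteriors of $A_t^\star$ coincide. Hence

$$
1-d_t\ge\min(M_t,M_t')>0. \tag{10}
$$

Define an auxiliary policy that starts in round $u$ and plays $a$ with probability $\min(p_t(a),p_t'(a))/(1-d_t)$. Let $Q$ be the law of its run against an environment drawn from $\mathbb P(\cdot\mid\xi_u=1)$. Under maximal coupling, both learners play $a$ with probability $\min(p_t(a),p_t'(a))$. The probability we must bound therefore equals

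$$
\mathbb E_Q\prod_{t\ge u}(1-d_t). \tag{11}
$$

Let $\tilde Q$ be the law of the same policy run against a latent path drawn from $P_h$. Under $\tilde Q$, the posterior given $g_t$ is $P_{hg_t}$. From round $u$ onward, $Q$ equals $\tilde Q(\cdot\mid\xi_u=1)$, so $Q\le\tilde Q/\kappa$ on those rounds. The tower rule, (9) and (F4) now give

$$
\mathbb E_Q\sum_{k\ge0}P_{hg_{u+k}}(B_{u,k})\le\kappa^{-2},\qquad Q\Big(\inf_tM_t<\frac\kappa{10}\Big)\le\frac1{10}.
$$

The same bounds hold for $h'$. By (8), and since $\mathbb P(\xi_u=1)=1/\mathbb E\tau$, we can also fix $c$ so that $Q(C_u(c))\ge9/10$.

By Markov's inequality and a union bound, the following hold together with $Q$-probability at least $1/2$:

- the event $C_u(c)$ occurs;
- the sums for $h$ and for $h'$ are both at most $10/\kappa^2$;
- $\min(M_t,M_t')\ge\kappa/10$ for all $t$.

The proof of Lemma D.2 applies to any two histories with a common continuation. So on this event,

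$$
\sum_{t\ge u}d_t\le D:=\frac{20}{\kappa^2}+\sum_{k\ge0}(1-c^2)^{n(k)/4}<\infty.
$$

By (10) and the inequality $\log(1-d)\ge-d/(1-d)$, the product in (11) is then at least $e^{-10D/\kappa}$. Take $\rho=\frac12e^{-10D/\kappa}$. ∎

To obtain (a)–(c) in the proof of Theorem 4.1, first choose $\ell$ so that $\mathbb P(\sigma\ge\ell)\le\eta$ and the probability in Lemma D.3 is at most $\eta$. Then choose $\kappa$ with $2\ell\kappa(1+\Gamma)\le\eta$, and take $\rho$ from Lemma D.5.

## E Proof of Proposition 4.2

The state $(M_t,M_{t+1},U_t,U_{t+1},C_t,\zeta_t,Y_t,\dots,Y_{t+4})$ is a stationary finite Markov chain. All of its five-step transition probabilities are positive, so it is irreducible and aperiodic.

In round $1$, TS pulls arm 2 with probability $\frac13(\frac12+\frac14)=\frac14$. Let $E$ be the event that it does so in peek mode. Then $\mathbb P(E)=1/12$, and $E$ is independent of $U$. From round $2$ onward the mode is known in advance, so TS never peeks again.

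After the signs are integrated out, no other observation is informative about $(U_1,U_2)$. So TS knows $U_t$ if $E$ occurs and $t$ is odd, and otherwise regards $U_t$ as a fair bit. In a signal round $t\ge2$, it therefore pulls arm 2 with probability

$$
p_t=\begin{cases}U_t/2&\text{if }E\text{ occurs and }t\text{ is odd},\\ 1/4&\text{otherwise}.\end{cases}
$$

Since $\mathbb Ep_t=1/4$, signal rounds contribute the same amount to $\Delta_t$ for all $t\ge2$. Peek rounds contribute nothing.

For $t\ge6$, TS knows $Y_t$ exactly when it pulled arm 2 in a signal round at time $t-2$ or $t-4$. Given $U$ and the indicator of $E$, these two events are independent, with probabilities $p_{t-2}/3$ and $p_{t-4}/3$. If neither occurs, a payoff round has regret $1/2$. So payoff rounds contribute

$$
\frac16\,\mathbb E\Big[\Big(1-\frac{p_{t-2}}3\Big)\Big(1-\frac{p_{t-4}}3\Big)\Big]=\frac16\Big(\frac{11}{12}\Big)^2+\frac1{54}\operatorname{Cov}(p_{t-2},p_{t-4}).
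$$

The covariance is zero for even $t$. For odd $t$, since $\operatorname{Cov}(U_{t-2},U_{t-4})=1/8$, it equals $\frac1{12}\cdot\frac14\cdot\frac18=\frac1{384}$. Odd rounds therefore have regret larger by $1/(54\cdot384)=1/20736$. ∎
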